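\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{{\bf E}}
\newcommand{\Cov}{{\bf Cov}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Taking Turns in Iterative Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a connected graph hold independent Gaussian measurements of an unknown
number $\mu$. In the iterative maximum likelihood process of Mossel and Tamuz, they
repeatedly and simultaneously replace their estimators by the best combination of
those in their neighborhoods. This process reaches the optimal estimator on
transitive graphs, and misses it on the interval of length four.

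We ask what happens when the agents take turns. We show that they reach the optimal
estimator, for every order of turns and all measurement variances, if and only if the
graph is chordal. On a chordal graph these memoryless agents do as well at every step
as if they forwarded all of their data.

On other graphs the obstruction to efficiency can be topological: when the two sides
of a bipartite graph alternate, a conservation law makes the process inefficient
unless the graph is a tree. The same law gives the limit in closed form on hypercubes,
even tori and complete bipartite graphs. It also gives the limit of the original,
simultaneous process on an infinite family of graphs that begins with the interval of
length four.
\end{abstract}

\section{Introduction}

An agent who combines the estimates of its neighbors must allow for the information
that they have in common. Gaussian agents with perfect recall eventually do so without
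loss on any connected network \cite{DVZ,MOT}, and on trees they need a number of rounds
equal to the diameter \cite{MOT}. In sensor fusion, common information is removed by
keeping additional records, as in channel filters on trees \cite{GD} and their
extension to 2-trees \cite{TD}. When information flows along a directed acyclic graph,
conditions for removing it are given in \cite{HK,SBBMJ}, and the effects of failing to
observe a common source are studied in \cite{ER,DH}.

Mossel and Tamuz \cite{MT} introduced a model in which agents on an undirected graph
keep no records. Each holds a single estimator, and at every step all of them replace
it by the maximum likelihood estimator given the current ones in their neighborhoods.
They proved that this process is efficient on transitive graphs. On the interval of
length four they found that the limiting variance is $2-\sqrt3$ rather than $1/4$. Their
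results single out symmetry as a source of efficiency.

In this paper we keep their update rule and change the timing, so that neighbors take
turns. This suggests several questions:
\begin{itemize}
\item Is the loss on the interval caused by the lack of memory, or by neighbors
  updating at the same moment?
\item Does symmetry still guarantee efficiency?
\item On which graphs can the agents take turns in any order and lose nothing?
\end{itemize}
To our knowledge these questions have not been considered. The answers reverse the
picture in \cite{MT}. The interval becomes efficient, as does every tree. The cycle of
length four, which is transitive, becomes inefficient when its two sides alternate, and
its limiting variance is then $2-\sqrt3$. The graphs that answer the third question are
the chordal graphs.

We use two existing tools. One is the orthogonality and agreement lemmas of \cite{MT},
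which we adapt to general timing. The other is the inclusion--exclusion identity for
chordal graphs, due to Dohmen \cite{Do02,Do10} and based on the abstract tubes of Naiman
and Wynn \cite{NW}. We include proofs of both.

\subsection{Formal Definition of the Model}

Let $G=(V,E)$ be a finite, simple, connected graph with $n\ge2$ vertices. We write $N(v)$
for the set consisting of $v$ and its neighbors, $d_v=|N(v)|-1$ for the degree, and
$N(C)=\bigcup_{v\in C}N(v)$. A {\em hole} is an induced cycle of length at least four,
and $G$ is {\em chordal} if it has no hole. As in \cite{MT}, the interval of length four
is the path on four vertices.

The agents receive independent normal signals $X_v=X_v(0)$ with mean $\mu$ and known
variances $1/m_v$. We call $m_v>0$ the {\em precision} of $v$. The main case in \cite{MT}
is that of {\em unit precisions}, $m_v\equiv1$. For a nonempty $S\subseteq V$ let
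\[
  m(S)=\sum_{s\in S}m_s,\qquad Z_S=\frac1{m(S)}\sum_{s\in S}m_sX_s .
\]
The optimal estimator is $Z(\infty)=Z_V$.

A {\em schedule} is a sequence $A_1,A_2,\ldots$ of subsets of $V$, known to the agents and
independent of the signals. If $v\notin A_t$ then $X_v(t)=X_v(t-1)$. If $v\in A_t$ then $v$
{\em updates}:
\[
  X_v(t)=\sum_{w\in N(v)}\alpha_wX_w(t-1),
\]
where the real weights $\alpha_w$ minimize the variance subject to $\sum_w\alpha_w=1$. The
process of \cite{MT} has the {\em simultaneous} schedule $A_t=V$.

A schedule is {\em fair} if every agent updates infinitely often. A {\em collision} occurs
when two adjacent agents update at the same time, and a {\em turn-taking} schedule is one
without collisions. A {\em round} is a time interval in which every agent updates at
least once. An agent that has not yet updated is {\em fresh}.

The process is {\em efficient} if $X_v(t)\to Z(\infty)$ in $L^2$ for all $v$. We also use a
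step-by-step notion of optimality. Let $S_v(0)=\{v\}$, and let
\[
  S_v(t)=\bigcup_{w\in N(v)}S_w(t-1)\ \mbox{ if }v\in A_t,\qquad
  S_v(t)=S_v(t-1)\ \mbox{ otherwise}.
\]
This is the set of signals that $v$ would know if the agents forwarded all their data.
The process is {\em exact} if $X_v(t)=Z_{S_v(t)}$ for all $v$ and $t$.

\subsection{Statements of the main results}

\begin{itemize}
\item Taking turns is always efficient precisely on chordal graphs.
\begin{theorem*}[\ref{thm:chordal}]
The process is efficient for all precisions and all fair turn-taking schedules if and only
if $G$ is chordal. In that case it is exact, and all agents hold $Z(\infty)$ after
${\rm diam}(G)$ rounds.
\end{theorem*}

\item If collisions are allowed, the interval of length four is the only further
obstruction.
\begin{theorem*}[\ref{thm:collisions}]
The process is efficient for all precisions and all fair schedules if and only if $G$ has no
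induced interval or cycle of length four.
\end{theorem*}

\item On bipartite graphs the loss is bounded below in terms of the number of independent
cycles.
\begin{theorem*}[\ref{thm:bipartite}]
Let the sides $U$ and $W$ of a bipartite graph update alternately, with $U$ first. For any
precisions, the process is efficient if and only if $G$ is a tree. For unit precisions, all
$v$ and all $t\geq1$,
\[
  \frac1{\Var[X_v(t)]}\le n-\frac{(|E|-n+1)^2}{|W|+\sum_{u\in U}(d_u-1)^2}.
\]
\end{theorem*}
Similarly, for any precisions, every triangle-free graph other than a tree has an inefficient
fair turn-taking schedule (Theorem~\ref{thm:trianglefree}).

\item When the graph is symmetric the limit can be calculated.
\begin{theorem*}[\ref{thm:limit}]
Suppose further that the precisions are unit, and that $U$ and $W$ are the orbits of a group
of automorphisms. Let $d$ be the degree in $U$. Then $X_v(t)$ converges to
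$\lambda Z_U+(1-\lambda)Z_W$, where $\lambda$ is the positive root of
\[
  \frac{\lambda^2}{|U|}+\frac{(1-\lambda)^2}{|W|}=1-d\lambda .
\]
\end{theorem*}
For example, on $K_{n-2,2}$ with the large side first, the variance stays above $3-2\sqrt2$
for every $n$. Adding one edge makes this graph chordal.

\item The same method applies to the simultaneous process on regular graphs of girth at
least five with a leaf attached to each vertex (Theorem~\ref{thm:leaves}). In particular it
explains an identity that was found by chance in \cite[Appendix A]{MT}.

\item Finally, if the turns are taken in random order then all large graphs learn $\mu$
(Proposition~\ref{prop:random}).
\end{itemize}

\section{General Proofs}

\subsection{The Process as a Sequence of Projections}

For $f,g:V\to\R$ let $\ip fg=\sum_sm_sf(s)g(s)$ and $L(f)=\sum_sm_sf(s)X_s$. Denote by
$\one_S$ the indicator of $S$, and let $\one=\one_V$. Then $\E[L(f)]=\mu\ip f\one$ and
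$\Cov(L(f),L(g))=\ip fg$.

We define the {\em profile} $p_v(t)$ of agent $v$ as follows. Initially $p_v(0)=\one_{\{v\}}$.
When $v$ updates, $p_v(t)$ is the orthogonal projection of $\one$ onto
\[
  F_v(t)={\rm span}\{p_w(t-1)\,|\,w\in N(v)\}.
\]
At other times it is unchanged. Let $P_v(t)=\|p_v(t)\|^2=\ip{p_v(t)}\one$.

\begin{lemma}\label{lem:profile}
$X_v(t)=L(p_v(t))/P_v(t)$, and so $\Var[X_v(t)]=1/P_v(t)$.
\end{lemma}
\begin{proof}
This is true at $t=0$. By induction, the combinations available to an updating agent are the
$L(f)$ with $f\in F_v(t)$ and $\ip f\one=1$. For these,
$1=\ip f{p_v(t)}\le\|f\|\,\|p_v(t)\|$, with equality exactly when $f=p_v(t)/P_v(t)$.
\end{proof}

It follows that
\begin{equation}\label{eq:loss}
  \|\one-p_v(t)\|^2=m(V)-P_v(t),\qquad
  \Var[X_v(t)-Z(\infty)]=\frac1{P_v(t)}-\frac1{m(V)} .
\end{equation}
So the process is efficient if and only if all profiles tend to $\one$. The span of all the
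profiles never grows. Hence if at some time it does not contain $\one$, then no continuation
of the schedule is efficient. (Compare the criterion for layered networks in \cite{SBBMJ}.)

We say that $p$ {\em dominates} $q$ if $\ip pq=\|q\|^2$, in which case
$\|p-q\|^2=\|p\|^2-\|q\|^2$. Since $\one-p_v(t)$ is orthogonal to $F_v(t)$,
\begin{equation}\label{eq:dom}
  p_v(t)\mbox{ dominates }p_w(t-1)\quad\mbox{whenever $v\in A_t$ and $w\in N(v)$}.
\end{equation}

The next lemma gives a way of preparing simple profiles.

\begin{lemma}\label{lem:walk}
Let $C$ be a connected set such that all agents in $N(C)$ are fresh. Suppose that the next
agents of $N(C)$ to update are $v_1,\ldots,v_k$, one at a time, and that they form a walk in $C$.
Then the $j$-th update produces the profile $\one_{T_j}$, where
$T_j=N(v_1)\cup\cdots\cup N(v_j)$.
\end{lemma}
\begin{proof}
The case $j=1$ is clear. For $j>1$, by induction $v_j$ sees $\one_{T_{j-1}}$. It also sees
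$\one_{\{s\}}$ for each $s\in T_j\setminus T_{j-1}$, as these agents are fresh. So $\one_{T_j}$
lies in the span of the profiles it sees. All of these are supported on $T_j$, and therefore
the projection of $\one$ is $\one_{T_j}$.
\end{proof}

If the walk covers $C$ and then covers it again, every agent of $C$ ends with the profile
$\one_{N(C)}$. We then say that $C$ has {\em pooled}.

\subsection{Agreement}

The argument of \cite[Section 2.3]{MT} carries over to any fair schedule.

\begin{lemma}\label{lem:agree}
For a fair schedule, all the $P_v(t)$ increase to a common limit $P_\infty$, and
$\|p_v(t)-p_w(t)\|\to0$ for all $v$ and $w$.
\end{lemma}
\begin{proof}
By Eqs.~\ref{eq:loss} and \ref{eq:dom}, $P_v(t)$ is bounded and nondecreasing. For adjacent
$v$ and $w$ we have $P_v(t)\ge P_w(t-1)$ infinitely often, and vice versa, so the limits agree.
Let $\tau\le t$ be the last time at which either of them updated, say $v\in A_\tau$. Then
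\[
  \|p_v(t)-p_w(t)\|\le\sqrt{P_v(\tau)-P_w(\tau-1)}+\sqrt{P_w(\tau)-P_w(\tau-1)},
\]
which tends to zero since $\tau\to\infty$. The lemma follows because $G$ is connected.
\end{proof}

\subsection{Efficiency for Chordal Graphs}

Cliques are always nonempty below. The first of the following two lemmas is well known; see
\cite[Proposition 2.3]{Do10}.

\begin{lemma}\label{lem:euler}
In a nonempty connected chordal graph, $\sum_K(-1)^{|K|-1}=1$, where $K$ ranges over the cliques.
\end{lemma}
\begin{proof}
This is clear for one vertex. By Dirac's theorem \cite{Di}, every chordal graph has a vertex
$u$ whose neighbors are pairwise adjacent. If there are at least two vertices then $d_u\geq1$,
and the cliques containing $u$ contribute $(1-1)^{d_u}=0$. Deleting $u$ leaves a connected
chordal graph, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lem:local}
If $G$ is chordal and $I\subseteq V$ is connected, then $I\cap N(v)$ is empty or connected
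for every $v$.
\end{lemma}
\begin{proof}
This is clear if $v\in I$. Otherwise, suppose that $I\cap N(v)$ is disconnected, and take a
shortest path within $I$ that joins two of its components. The path is induced and has at
least three vertices. By minimality none of its interior vertices is in $N(v)$. Together with
$v$ it forms a hole.
\end{proof}

\begin{proposition}\label{prop:exact}
Let $G$ be chordal. Suppose that whenever two agents $u$ and $w$ collide, one of $N(u)$ and
$N(w)$ contains the other. Then the process is exact, for any precisions.
\end{proposition}
\begin{proof}
We show by induction on $t$ that $p_v(t)=\one_{S_v(t)}$. Let $v\in A_t$, write $S_w=S_w(t-1)$,
and for a clique $K$ let $S_K=\bigcap_{w\in K}S_w$. We claim that
\begin{equation}\label{eq:sieve}
  \one_{S_v(t)}=\sum_{K\subseteq N(v)}(-1)^{|K|-1}\one_{S_K},
\end{equation}
where the sum is over cliques. Fix $s\in V$ and let $I=\{w\,|\,s\in S_w\}$. This set is connected,
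since it grew from $\{s\}$ by adding neighbors of existing members. The value at $s$ of the right
hand side is the sum of $(-1)^{|K|-1}$ over the cliques in $I\cap N(v)$. By
Lemmas~\ref{lem:euler} and \ref{lem:local}, this is $1$ if $I\cap N(v)$ is nonempty and $0$
otherwise. That proves Eq.~\ref{eq:sieve}.

We next show that $v$ observes every term of Eq.~\ref{eq:sieve}. Let $u$ and $w$ be adjacent
and not both fresh at time $t-1$. Consider the last time before $t$ at which one of them
updated. If only $w$ did, then $S_u\subseteq S_w$. If both did, then $S_u$ and $S_w$ are nested
because $N(u)$ and $N(w)$ are. Therefore, if a clique $K$ has at most one fresh member, the
sets $S_w$ with $w\in K$ form a chain, and $S_K$ is the smallest of them. If $K$ has two fresh
members then $S_K=\emptyset$.

In both cases $\one_{S_K}\in F_v(t)$, and hence $\one_{S_v(t)}\in F_v(t)$. Every function in
$F_v(t)$ is supported on $S_v(t)$, so the projection of $\one$ is $\one_{S_v(t)}$.
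\end{proof}

For a turn-taking schedule the proof gives an explicit update rule. Let $c_w$ be the sum of
$(-1)^{|K|-1}$ over the cliques $K\subseteq N(v)$ that contain $w$, and whose other members have all
updated more recently than $w$. (A fresh agent counts as having last updated at time $0$.) Then
\[
  P_v(t)=\sum_{w\in N(v)}c_wP_w(t-1),\qquad
  P_v(t)X_v(t)=\sum_{w\in N(v)}c_wP_w(t-1)X_w(t-1).
\]
So if the agents announce their variances, they need not know the whole graph. Each needs only
the edges within its neighborhood and the order of the latest updates there.

\begin{theorem}\label{thm:chordal}
The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is chordal.
\item[(b)] The process is exact for all precisions and all turn-taking schedules.
\item[(c)] The process is exact for unit precisions and all turn-taking schedules.
\item[(d)] The process is efficient for all precisions and all fair turn-taking schedules.
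\end{enumerate}
When they hold, agents who take turns all reach $Z(\infty)$ within ${\rm diam}(G)$ rounds.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:exact}, (a) implies (b), and clearly (b) implies (c). After $r$
consecutive rounds $S_v$ contains the ball of radius $r$ around $v$. So (b) implies (d) and the
last statement. Proposition~\ref{prop:hole} in the appendix shows that if $G$ has a hole then
both (c) and (d) fail.
\end{proof}

\begin{theorem}\label{thm:collisions}
The process is efficient for all precisions and all fair schedules if and only if $G$ has no
induced interval or cycle of length four. If $G$ is chordal and has an induced interval of length
four then, for any precisions, a single collision can rule out efficiency.
\end{theorem}
\begin{proof}
Suppose that $G$ has neither subgraph. Then $G$ is chordal, since longer holes contain an induced
interval of length four. Also, adjacent agents $b$ and $c$ have nested neighborhoods: if
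$a\in N(b)\setminus N(c)$ and $d\in N(c)\setminus N(b)$, then $a,b,c,d$ induce an interval or a
cycle. By Proposition~\ref{prop:exact} the process is exact, and hence efficient for fair
schedules.

For the converse, by Theorem~\ref{thm:chordal} it is enough to consider a graph with an induced
interval $a,b,c,d$. Let $A_1=\{b,c\}$ and $A_2=\{a,d\}$. At time $2$ the profiles of these four
agents are
\[
  \one_{N(a)\cup N(b)},\quad\one_{N(b)},\quad\one_{N(c)},\quad\one_{N(c)\cup N(d)},
\]
and all other agents are fresh. Restricted to $(a,b,c,d)$, every profile is $(1,1,1,0)$,
$(0,1,1,1)$ or zero. So $\one$ is not in their span.
\end{proof}

\subsection{A Conservation Law}

The proof that (d) fails in Theorem~\ref{thm:chordal} chooses the precisions of two agents. We now
give an obstruction that applies to all precisions. A new estimator is by definition an affine
combination of old estimators. Under the following condition the same is true of the profiles,
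which is a second constraint.

\begin{lemma}\label{lem:conserve}
Let $v\in A_t$, and suppose that one of the profiles $p_w(t-1)$, $w\in N(v)$, is dominated by all
of them. Then $p_v(t)$ is an affine combination of these profiles. In particular, a linear
functional that takes the same value on all of them takes this value on $p_v(t)$.
\end{lemma}
\begin{proof}
Let $q$ be the dominated profile, and write $p_v(t)=\sum_wc_wp_w(t-1)$. By Eq.~\ref{eq:dom},
$p_v(t)$ also dominates $q$. Taking the inner product with $q$ gives
$\|q\|^2=\sum_wc_w\|q\|^2$, and $q\neq0$.
\end{proof}

By Eq.~\ref{eq:dom}, the hypothesis holds with $q=p_v(t-1)$ if {\em every neighbor of $v$ has
updated more recently than $v$}.

\begin{theorem}\label{thm:bipartite}
Let $G$ be bipartite with sides $U$ and $W$, and let $A_t=U$ for odd $t$ and $A_t=W$ for even $t$.
Define
\[
  \ell(f)=\sum_{w\in W}f(w)-\sum_{u\in U}(d_u-1)f(u).
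\]
For any precisions, all $v$ and all $t\ge1$, we have $\ell(p_v(t))=1$ and
\[
  \frac1{\Var[X_v(t)]}\le m(V)-
  \frac{(|E|-n+1)^2}{\sum_{w\in W}1/m_w+\sum_{u\in U}(d_u-1)^2/m_u}.
\]
The process is efficient if and only if $G$ is a tree.
\end{theorem}
\begin{proof}
At time $1$ the profiles are $\one_{\{w\}}$ for $w\in W$ and $\one_{N(u)}$ for $u\in U$, and $\ell$
equals $1$ on each. At every later update, all neighbors of the updating agent have updated more
recently than it has. So $\ell(p_v(t))=1$ by Lemma~\ref{lem:conserve}.

On the other hand $\ell(\one)=n-|E|$, the Euler characteristic of $G$. By the Cauchy--Schwarz
inequality,
\[
  (|E|-n+1)^2=\ell(p_v(t)-\one)^2\le
  \left(\sum_{w\in W}\frac1{m_w}+\sum_{u\in U}\frac{(d_u-1)^2}{m_u}\right)\|p_v(t)-\one\|^2 ,
\]
and Eq.~\ref{eq:loss} gives the bound. It rules out efficiency unless $|E|=n-1$. Trees are
efficient by Theorem~\ref{thm:chordal}.
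\end{proof}

For example, with unit precisions every cubic bipartite graph loses more than a tenth of its total
precision.

\begin{theorem}\label{thm:trianglefree}
Let $G$ be triangle-free, and fix any precisions. The process is efficient for all fair turn-taking
schedules if and only if $G$ is a tree.
\end{theorem}
\begin{proof}
Trees are chordal, so suppose that some vertex $z$ lies on a cycle. The set $W=N(z)\setminus\{z\}$
is independent. Let $Q$ be the simple bipartite graph obtained by contracting each component of
$G-W$ to a vertex. One of these components is $\{z\}$, and the rest of the cycle joins two distinct
neighbors of $z$ in $Q-z$. So $Q$ is connected and is not a tree.

Let the components of $G-W$ pool, one after the other. An agent in a component $C$ then has the
profile $\one_{N(C)}$, and $w\in W$ still has $\one_{\{w\}}$. Choose a vertex $s_C$ in each
component, and let
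\[
  \ell(f)=\sum_{w\in W}f(w)-\sum_C\big(|N(C)\cap W|-1\big)f(s_C).
\]
Then $\ell$ equals $1$ on every profile, while $\ell(\one)=|V(Q)|-|E(Q)|\le0$.

List the agents of $W$, followed by the others in the order of their last updates, earliest first.
Let them update one at a time, running through this list repeatedly. At each update, all neighbors
of the updating agent have updated more recently than it has. By Lemma~\ref{lem:conserve}, $\ell$
remains $1$ on all profiles, and so they do not tend to $\one$.
\end{proof}

\subsection{Learning in Random Order}

We will see in Section~\ref{sec:sym} that a fixed order can prevent a large network from learning
$\mu$. A random order cannot.

\begin{proposition}\label{prop:random}
Let the precisions be unit, and let one agent, chosen uniformly and independently, update at each
time. Then the expected limiting variance $\E[1/P_\infty]$ tends to zero as $n\to\infty$, uniformly
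over all connected graphs on $n$ vertices.
\end{proposition}
\begin{proof}
The schedule is almost surely fair. Just before $v$ first updates, the number $j$ of fresh agents
in $N(v)$ is uniform on $\{1,\ldots,|N(v)|\}$, and $P_\infty\ge j$. Hence
$\E[1/P_\infty]\le(1+\ln|N(v)|)/|N(v)|$. Given $k$, choose $K$ so that this is at most $1/k$
whenever $|N(v)|>K$.

It remains to consider graphs with $|N(v)|\le K$ for all $v$. A ball of radius $r$ then has at most
$K^r$ vertices. For $n>K^k$ we can choose at least $n/K^{2k}$ vertices at mutual distances greater
than $2k$, and from each a path $C$ with $k$ vertices. The sets $N(C)$ are disjoint. For each path,
consider the event that the first $k$ updates in $N(C)$ run along $C$. These events are
independent, and each has probability at least $(kK)^{-k}$. By Lemma~\ref{lem:walk} each implies
$P_\infty\ge k$. Since always $P_\infty\geq1$,
\[
  \E[1/P_\infty]\le\frac1k+\left(1-(kK)^{-k}\right)^{n/K^{2k}} .
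\]
Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Analytic Examples}

In this section the precisions are unit. When there are two types of agents, symmetry leaves one
unknown in the limit, and a conserved quantity determines it. For a partition $V=U\cup W$ let
\[
  X_\lambda=\lambda Z_U+(1-\lambda)Z_W,\qquad
  \rho(\lambda)=\Var[X_\lambda]=\frac{\lambda^2}{|U|}+\frac{(1-\lambda)^2}{|W|}.
\]

\begin{lemma}\label{lem:orbits}
Let the schedule be fair, and let $U$ and $W$ be the orbits of a group of automorphisms that
preserves every $A_t$. Suppose that for some $v$ and all large $t$ the profile $p=p_v(t)$ satisfies
\[
  \sum_{w\in W}p(w)-(k-1)\sum_{u\in U}p(u)=c .
\]
Then every limit point of $X_v(t)$ is of the form $X_\lambda$, with
\[
  1-k\lambda=c\,\rho(\lambda)\quad\mbox{and}\quad0<\rho(\lambda)\le1/2 .
\]
If only one $\lambda$ satisfies these conditions, then all the estimators converge to $X_\lambda$.
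\end{lemma}
\begin{proof}
The profiles are bounded. Let $p$ be a limit point of $p_v(t)$. An automorphism $g$ in the group
carries $p_v(t)$ to $p_{g(v)}(t)$, so by Lemma~\ref{lem:agree} it fixes $p$. Thus $p$ is constant on
$U$ and on $W$. Since $\ip p\one=\|p\|^2=P_\infty$, the estimator $L(p)/P_\infty$ is some
$X_\lambda$, and $\rho(\lambda)=1/P_\infty$. The first agent to update averages at least two
signals, so $P_\infty\ge2$. Dividing the conserved quantity by $P_\infty$ gives
$(1-\lambda)-(k-1)\lambda=c\rho(\lambda)$. The last statement follows from compactness and
Lemma~\ref{lem:agree}.
\end{proof}

\subsection{Symmetric Bipartite Graphs}\label{sec:sym}

\begin{theorem}\label{thm:limit}
Let the sides $U$ and $W$ of a bipartite graph be the orbits of a group of automorphisms, and let
them update alternately, with $U$ first. Let $d$ be the degree of the vertices in $U$. Then all the
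estimators converge to $X(\infty)=X_\lambda$, where $\lambda$ is the unique positive root of
$\rho(\lambda)=1-d\lambda$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:bipartite}, Lemma~\ref{lem:orbits} applies with $k=d$ and $c=1$. Every limit
point has $\lambda=(1-\rho(\lambda))/d>0$. The quadratic $\rho(\lambda)+d\lambda-1$ is strictly
convex and is nonpositive at $0$, so it has at most one positive root.
\end{proof}

On the cycle of length four, $\lambda=(\sqrt3-1)/2$ and $\Var[X(\infty)]=2-\sqrt3$. This is the limit
found in \cite{MT} for the simultaneous process on the interval, with $U$ in the role of the two
endpoints.

On any transitive bipartite graph we have $|U|=|W|=n/2$ and $0<\lambda<1$. So $\rho(\lambda)\le2/n$
and $\lambda=1/d+O(1/n)$, which gives
\[
  \frac{\Var[X(\infty)]}{\Var[Z(\infty)]}=\frac{2\left(1+(d-1)^2\right)}{d^2}+O(1/n).
\]
The side that moves second receives about $d-1$ times the weight of the side that moves first. The
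ratio tends to $5/4$ on square tori of even side, and to $2$ on hypercubes. By \cite{MT} it equals $1$
on these graphs under the simultaneous schedule.

Without transitivity almost all the information can be lost. Take the complete bipartite graph with
$|U|=n-2$ and $|W|=2$. Then $1-2\lambda=\rho(\lambda)>(1-\lambda)^2/2$, so $\lambda<\sqrt2-1$ and
\[
  \Var[X(\infty)]>3-2\sqrt2>1/6 .
\]
The consensus is worth fewer than six signals, however large $n$ is. If the two agents of $W$ are
joined by an edge, the graph becomes chordal and every fair turn-taking schedule attains variance
$1/n$.

\subsection{The Simultaneous Process on Graphs with Leaves}

We now return to the schedule $A_t=V$. Under this schedule a leaf repeats the previous estimator of
its neighbor, and so supplies the dominated profile required by Lemma~\ref{lem:conserve}.

\begin{theorem}\label{thm:leaves}
Let $H$ be a connected $d$-regular graph on a set $W$, with $d\geq1$ and no cycles of length three or
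four. Obtain $G$ by attaching a leaf $v'$ to each $v\in W$, and let $U$ be the set of these leaves.
Then the simultaneous process on $G$ is not efficient. If $H$ is transitive, all the estimators
converge to $X_\lambda$, where $\lambda$ is the unique root in $[0,1]$ of
\[
  1-2d\lambda=(2-d)\rho(\lambda).
\]
\end{theorem}
\begin{proof}
Let $v\in W$. Since $N(v')\subseteq N(v)$, both $p_v(t)$ and $p_{v'}(t)$ lie in $F_v(t)$. Hence
$p_{v'}(t+1)=p_v(t)$ for $t\ge1$. At any time $t\ge3$, agent $v$ therefore sees the profile
$p_{v'}(t-1)=p_v(t-2)$, which by Eq.~\ref{eq:dom} is dominated by every profile it sees. By
Lemma~\ref{lem:conserve}, a linear functional that is constant on the profiles $p_v(1)$ and $p_v(2)$,
$v\in W$, keeps this value on all profiles at all times $t\geq2$.

We have $p_v(1)=\one_{N(v)}$, and we claim that
\[
  p_v(2)=\frac{2-d}3\,\one_{N(v')}+\frac13\,\one_{N(v)}+\frac23\sum_w\one_{N(w)},
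\]
where $w$ ranges over the neighbors of $v$ in $H$. The right hand side lies in $F_v(2)$. As $H$ has no
short cycles, its nonzero values can only be the following:
\[
\begin{array}{c|c|c|c}
 \mbox{at }v&\mbox{at }v'&\mbox{at the $d$ vertices }w&\mbox{at the $d^2$ vertices at distance two}\\
 \hline
 1+d/3&1-d/3&1&2/3
\end{array}
\]
Its difference from $\one$ sums to zero over $N(v')$, over $N(v)$ and over each $N(w)$, which proves
the claim.

Now let
\[
  \ell(f)=\sum_{w\in W}f(w)-(2d-1)\sum_{u\in U}f(u).
\]
Then $\ell(p_v(1))=(d+1)-(2d-1)=2-d$, and
\[
  \ell(p_v(2))=1+\frac{2d(d+1)}3-(2d-1)\left(1+\frac d3\right)=2-d .
\]
So $\ell(p_v(t))=2-d$ for all $t\ge1$. But $\ell(\one)=(2-2d)|W|<2-d$, and so the process is not
efficient.

If $H$ is transitive then Lemma~\ref{lem:orbits} applies with $k=2d$ and $c=2-d$. Every limit point
has $\lambda=(1+(d-2)\rho(\lambda))/(2d)\in[0,1]$. On this interval $|\rho'|\le2/|W|\le1$, and
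$|2-d|<2d$. So $1-2d\lambda-(2-d)\rho(\lambda)$ is strictly decreasing there, and the root is unique.
\end{proof}

For $d=1$ the graph $G$ is the interval $a,b,c,d$ of \cite{MT}. The relation $\ell(p_b(t))=1$ says that
the variance of $X_b(t)$ equals its total weight on the middle signals minus its total weight on the
end signals. This is the identity $\Var[X_b(t)]=2w_t$, which in \cite[Appendix A]{MT} is guessed and
then checked against a recursion. For $d=2$ we get a cycle of length at least five with a leaf at each
vertex. The limit is then exactly $\frac14Z_U+\frac34Z_W$, with variance $\frac54\Var[Z(\infty)]$.

\section{Conclusion}

When agents take turns, the estimators that have not yet been replaced can serve in place of memory. On
chordal graphs they contain exactly the terms needed for inclusion--exclusion. Several questions
remain open:
\begin{itemize}
\item Which graphs are efficient for all fair turn-taking schedules when the precisions are required to
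  be unit? Chordal graphs are, and Theorem~\ref{thm:trianglefree} settles the triangle-free case. We
  do not know the answer for the wheel with four spokes.
\item What is the optimal rate in Proposition~\ref{prop:random}? Could a random order be within a
  constant factor of $\Var[Z(\infty)]$ with probability $1/2$ on every graph?
\item Are there further conserved quantities, which determine the limit on graphs with more than two
  types of agents?
\end{itemize}

\appendix
\section{Analysis of a Hole}

\begin{proposition}\label{prop:hole}
If $G$ has a hole, then there is a finite sequence of single updates with the following properties.
\begin{enumerate}
\item[(i)] For any precisions, the process is not exact.
\item[(ii)] For some rational precisions, all but at most two of which equal $1$, no continuation of the
  schedule is efficient.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $w,u,v,c$ be four consecutive vertices of the hole, and let $C$ be the path that remains when $w$, $u$
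and $v$ are removed from it. Then $c$ is the only neighbor of $v$ in $C$, the vertex $w$ has a neighbor in
$C$, and $u$ has none. The sequence is as follows: $C$ pools, $u$ updates, $v$ updates, and $u$ updates
again. After the first two stages the agents of $C$ have the profile $\one_{N(C)}$, and $u$ has
$\one_{N(u)}$.

\medskip\noindent{\em The update of $v$.} This step is a weighted form of the ``diamond'' of
\cite{ER,DH}. The agents in $B=N(v)\setminus\{u,c\}$ are fresh. Partition $(N(u)\cup N(C))\setminus B$
into the set $R_1$ of vertices that are only in $N(u)$, the set $R_2$ of those that are only in $N(C)$, and
the set $R_3$ of those in both. These contain $u$, $c$ and $w$, respectively. Let
\[
  r_i=m(R_i),\qquad\theta=\left(\frac1{r_1}+\frac1{r_2}+\frac1{r_3}\right)^{-1},\qquad
  \alpha=1-\frac\theta{r_1},\qquad\beta=1-\frac\theta{r_2}.
\]
Then $0<\alpha,\beta<1$ and $\alpha+\beta=1+\theta/r_3$. Since $v\in B$, none of these numbers depends
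on $m_v$.

The space onto which $v$ projects is spanned by the functions supported on $B$, together with
$\one_{R_1\cup R_3}$ and $\one_{R_2\cup R_3}$. Its new profile is
\[
  p=\one_B+\alpha\one_{R_1\cup R_3}+\beta\one_{R_2\cup R_3}.
\]
Indeed, $\one-p$ vanishes on $B$, and its inner product with each of the other two functions is
$\theta-\theta=0$. As $p(v)=1$ and $0<p(u)<1$, the estimator of $v$ is not of the form $Z_S$. This
proves (i).

\medskip\noindent{\em The second update of $u$.} Let $m_c=n$, leave $m_v$ to be determined, and set all
other precisions to $1$. Then $1\le r_1<n\le r_2$.

The agents in $D=N(u)\setminus\{u,v\}$ are fresh. So the space onto which $u$ projects is the orthogonal sum
of the functions supported on $D$ and the span of
\[
  h=\one_{\{u,v\}}\qquad\mbox{and}\qquad
  q=\alpha\one_{\{u\}}+\one_{\{v\}}+\one_{B'}+\beta\one_{R_2},
\]
where $B'=B\setminus N(u)$. Here $h$ and $q$ are obtained from $\one_{N(u)}$ and $p$ by setting the values
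on $D$ to zero.

We choose $m_v$ so that the projection of $\one$ onto ${\rm span}\{h,q\}$ is a multiple of $q$. The projection
onto $q$ alone is $\kappa q$, with $\kappa=1+\ip{\one-q}q/\|q\|^2$. So we need $\ip{\one-\kappa q}h=0$, that is,
\begin{equation}\label{eq:tune}
  \ip{\one-q}h\,\|q\|^2=\ip{\one-q}q\,\ip qh .
\end{equation}
The four quantities are
\begin{align*}
  \ip{\one-q}h&=\theta/r_1, & \|q\|^2&=\alpha^2+m_v+|B'|+\beta^2r_2,\\
  \ip{\one-q}q&=\alpha\theta/r_1+\beta\theta, & \ip qh&=\alpha+m_v .
\end{align*}
Multiplying by $r_1/\theta$ and using $\beta r_2-\alpha r_1=r_2-r_1$, Eq.~\ref{eq:tune} becomes
\[
  (\alpha+\beta r_1-1)\,m_v=|B'|+\beta(r_2-r_1).
\]
The coefficient of $m_v$ is at least $\alpha+\beta-1>0$, and the right hand side is positive. So there is a
positive rational solution $m_v$. With this choice the new profile of $u$ is $\one_D+\kappa q$.

\medskip\noindent{\em The remaining span.} Restrict all the profiles to the three vertices $(u,v,c)$. Fresh
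agents give zero, and the agents of $C$ give $(0,1,1)$. Both $u$ and $v$ give multiples of $(\alpha,1,\beta)$.
Since $\beta\ne1$, the vector $(1,1,1)$ is not a linear combination of $(0,1,1)$ and $(\alpha,1,\beta)$. So
$\one$ is not in the span of the profiles, which proves (ii).
\end{proof}

\end{document}
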